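# Dense Instances of H-Coloring: A Dichotomy at Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive sampling decides 3-colorability in polynomial time on graphs of linear minimum degree, whereas 4-coloring stays NP-complete until the minimum degree reaches about $n/2$. We ask what happens *at* such a threshold, and how quickly the complexity changes there.

For every fixed undirected graph $H$ and all rationals $\delta$ and $c$, we prove that $H$-coloring of $n$-vertex graphs of minimum degree at least $\delta n+c$ is either in P or NP-complete. Assuming P ≠ NP, every non-bipartite $H$ has a computable rational threshold $\delta_H$, and hardness ends in one of just three places: $n^{1-o(1)}$ above $\delta_Hn$, within a constant of $\delta_Hn$, or between $\log n$ and $n^{o(1)}$ below it. All three occur. We also show that if $H$ has no 4-cycle, as in the case of 3-coloring, then graphs of minimum degree $d$ can be handled in time $2^{O(n/d)}n^{O(1)}$.

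## 1 Introduction

An NP-hard problem may become easy when its input is dense. Arora, Karger and Karpinski [AKK99] explained many cases of this by *exhaustive sampling*: choose $O(\log n)$ random vertices, try all their placements, and deduce what can be deduced about the rest. Most of their algorithms are approximation schemes. Their 3-coloring algorithm is exact. Every vertex has a sampled neighbor, so it has at most two colors left, and 2-SAT completes the job. This recovers a result of Edwards [Edw86], who showed more generally that $q$-coloring is polynomial at minimum degree $\delta n$ when $\delta>(q-3)/(q-2)$, and that this bound is best possible.

A sample of logarithmic size estimates degrees only to within $\epsilon n$. It cannot distinguish minimum degree $\delta n$ from $\delta n+1$ or $\delta n-\sqrt n$. So it leaves open what happens near a threshold. Could a problem of intermediate complexity live there? Could hardness end at $\delta n+\sqrt n$? Can one unit of degree matter? We answer these questions for all graph homomorphism problems.

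### 1.1 Problems and Results

All graphs are finite, simple and undirected. We fix a graph $H$ with $h$ vertices, called *colors*. An *$H$-coloring* of $G$ is a map $V(G)\to V(H)$ that takes edges to edges. Deciding whether one exists is polynomial if $H$ is bipartite, and NP-complete otherwise [HN90]. Constants in $O(\cdot)$ may depend on $H$.

**Definition 1.1.** *$H$-COLORING at degree $d(n)$* is this decision problem restricted to $n$-vertex graphs of minimum degree at least $d(n)$.

**Theorem 1.2.** *For every $H$ and all rationals $\delta,c$, $H$-COLORING at degree $\delta n+c$ is in P or is NP-complete.*

**Theorem 1.3.** *Assume P ≠ NP, and let $H$ be non-bipartite. There is a rational $\delta_H\in[0,1)$ such that $H$-COLORING is NP-complete at degree $\delta_Hn-n^\epsilon$ for every rational $\epsilon\in(0,1)$, and is solvable in time $n^{O(n/g)}$ at degree $\delta_Hn+g$ for $1\le g\le n$. Moreover, $H$ is of exactly one of the following types.*

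- ***Late:*** *the problem is NP-complete at degree $\delta_Hn+n^{1-\epsilon}$ for every such $\epsilon$.*
- ***Abrupt:*** *it is NP-complete at degree $\delta_Hn-h$, and polynomial when the minimum degree exceeds $\delta_Hn$.*
- ***Early:*** *it is solvable in time $2^{O(g)}n^{O(1)}$ at degree $\delta_Hn-g$ for $g\ge0$. In particular, it is polynomial at degree $\delta_Hn-O(\log n)$.*

*Both $\delta_H$ and the type can be computed from $H$.*

Thus hardness never ends at $\delta_Hn\pm\sqrt n$. The graphs $K_3$ and $K_4$ are late, and the other two types occur as well.

**Theorem 1.4.** *There is an 18-vertex graph $H_1$ for which the problem is NP-complete at degree $n/4$, and polynomial when the minimum degree exceeds $n/4$. There is a 20-vertex graph $H_2$ for which it is polynomial at degree $n/2-O(\log n)$, and NP-complete at degree $n/2-n^\epsilon$ for every rational $\epsilon\in(0,1)$.*

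Our last result removes the logarithm from the exponent of the 3-coloring algorithm.

**Theorem 1.5.** *If $H$ has no 4-cycle as a subgraph, then $H$-COLORING of graphs of minimum degree $d\ge1$ is solvable in time $2^{O(n/d)}n^{O(1)}$. In particular, 3-coloring is fixed-parameter tractable in $n/d$, and polynomial at degree $\Omega(n/\log n)$.*

### 1.2 Our Methods

Like exhaustive sampling, our algorithm guesses a little about an unknown coloring, gives every vertex a list of possible colors, and solves the resulting list problem. We need that problem to be easy unless it can be planted in a graph *with no loss of minimum degree*.

One could keep sampling among the undecided vertices. But each round may remove only a constant fraction of them, which leads to quasi-polynomial time. We avoid this by first guessing a constant number of *extremal* vertices. For each set $S$ of colors and each $a\in S$, we guess the vertex of color $a$ with the fewest neighbors whose colors rule out some member of $S$.

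If all these counts are small for $S$, the extremal vertices reveal enough to show that vertices with list $S$ can be planted without losing degree. If one count is large, then one sample eliminates $S$ from all lists for good. There are only $2^h$ sets $S$, so a constant number of rounds suffices.

### 1.3 Related Work

The closest earlier work is by Díaz, Nešetřil and Serna [DNS00]. They introduced the complexity threshold for $H$-coloring of graphs of large degree. They showed that the problem is polynomial for cycles, and determined the threshold for an infinite family of graphs. We know of no earlier classification covering all $H$, or of the behavior within $o(n)$ of the threshold for general $H$.

We use the dichotomy theorem of Bulatov [Bul17] and Zhuk [Zhu20] as a black box. It does not apply directly, because a bound on minimum degree is not a restriction on the constraint language. Feder and Hell [FH06] shrink lists repeatedly to treat instances with a constraint on every pair of variables. They obtain a dichotomy between quasi-polynomial time and NP-completeness. Our maximal states (Section 2) adapt the usual passage to a core, and one gadget in Section 4 is a variant of the exponential graph.

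The earlier algorithms for 3-coloring at minimum degree $d$ enumerate the colorings of a dominating set [Edw86, AKK99, NS11]. This gives exponent $O((n/d)\log d)$. The problem is fixed-parameter tractable in the size of a *given* dominating set (see [JK13]), but a graph of linear minimum degree need not have one of bounded size. For approximation problems, Karpinski and Schudy [KS09] replace logarithmic samples by samples of constant size.

### 1.4 Paper Organization

Section 2 states our two main lemmas. Section 3 proves the algorithmic one, and Section 4 the hardness one. Section 5 deduces Theorems 1.2 and 1.3. Sections 6 and 7 prove Theorems 1.4 and 1.5.

## 2 Our Techniques: An Overview

In Sections 2–5 we assume that $H$ is non-bipartite and that P ≠ NP. If either assumption fails, Theorem 1.2 is trivial.

### 2.1 Families of Lists

For a nonempty set $S$ of colors, $N(S)$ is the set of colors adjacent to every member of $S$. We write $N(a)$ for $N(\{a\})$. The set $S$ is *wide* if $|S|\ge2$. For nonempty sets $S$ and $T$, we say that:

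- $S$ and $T$ are *joined* if $T\subseteq N(S)$;
- $T$ *supports* $S$ if every color in $S$ has a neighbor in $T$;
- $T$ *partly supports* $S$ if it supports $S$ but is not joined to it.

No set is joined to itself. A set that partly supports another is wide.

A *family* $\Sigma$ is a nonempty collection of nonempty sets of colors. A *$\Sigma$-graph* is a graph in which each vertex has a *sort* in $\Sigma$. We would like sorts to act as lists. However, a graph cannot name the colors its vertices must use, so we must allow for other interpretations of the sorts.

**Definition 2.1.** A *state* of $\Sigma$ is a map $\psi$ from $\Sigma$ to nonempty sets of colors that takes singletons to singletons and preserves the relations "joined" and "supports". A *$\psi$-coloring* of a $\Sigma$-graph is an $H$-coloring that gives each vertex of sort $S$ a color in $\psi(S)$.

The identity is a state. Write $\psi\preceq\psi'$ if every $\psi$-colorable $\Sigma$-graph is $\psi'$-colorable. Let $H_\psi$ be the $\Sigma$-graph with a vertex $(S,a)$ of sort $S$ for each $S\in\Sigma$ and $a\in\psi(S)$, where $(S,a)$ and $(T,b)$ are adjacent when $ab\in E(H)$. A $\psi$-coloring is the same thing as a sort-preserving homomorphism to $H_\psi$. Hence
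$$\psi\preceq\psi'\iff H_\psi\text{ is }\psi'\text{-colorable}.\tag{1}$$
A state $\psi$ is *maximal* if $\psi\preceq\psi'$ implies $\psi'\preceq\psi$.

The theorem of [Bul17, Zhu20] says that the constraint satisfaction problem of a finite relational structure is in P or NP-complete, according to a decidable criterion. It applies to $\psi$-colorability. Take the structure with domain $\prod_{S\in\Sigma}\psi(S)$ and relations $R_{S,T}=\{(x,y):x_Sy_T\in E(H)\}$. Every $\Sigma$-graph is an instance of its problem. Conversely, an instance becomes a $\Sigma$-graph when each variable is split into its coordinates, unless a loop appears, in which case the answer is no.

**Definition 2.2.** A family is *hard* if $\psi$-colorability is NP-complete for some maximal state $\psi$.

There are finitely many families, and we can compute which are hard. Every hard family contains a wide set. At least one family is hard, namely the one whose only member is the set of non-isolated colors. Its identity state is maximal, and [HN90] applies.

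### 2.2 Accounting for Degrees

Suppose we build a graph with $m_S$ vertices of each sort $S$. Joined sorts can be connected completely without constraining their colors. Between other sorts we can afford only a small density of edges. This suggests the quantity
$$D^k_S(m)=\sum_{T\text{ joined to }S}m_T\;+\;\frac1k\sum_{T\text{ partly supports }S}m_T,$$
where $T$ ranges over $\Sigma$. We write $|m|=\sum_S m_S$.

**Definition 2.3.** For an integer $k\ge1$, a *$k$-realization* of $\Sigma$ is a vector $m$ of positive integers with $m_S\ge k$ for every wide $S\in\Sigma$. Its *degree* is $\min_{S\in\Sigma}D_S^k(m)$.

**Example 2.4.** Let $H=K_4$, $S=\{2,3,4\}$ and $\Sigma=\{\{1\},S\}$. The identity state is maximal and expresses 3-coloring, so $\Sigma$ is hard. The two sorts are joined, and $S$ partly supports itself. The $k$-realization $m_{\{1\}}=2k$, $m_S=2k+1$ has degree $2k+1>|m|/2$. The small second term of $D^k_S$ is what takes us past $|m|/2$.

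The same notion governs both algorithms and hardness.

**Lemma 2.5 (Algorithm).** *Given an $n$-vertex graph $G$ of minimum degree $d$ and integers $g\ge k\ge1$, a deterministic test running in time $2^{O(g)}n^{O(k)}$ behaves as follows. It accepts only $H$-colorable graphs. If it rejects an $H$-colorable graph, then some hard family has a $k$-realization $m$ of degree at least $d$, with $|m|=n$ and $m_S\ge g$ for all wide $S$.*

**Lemma 2.6 (Hardness).** *Let $\Sigma$ be hard. Suppose that for every $k$ we can find, in time $k^{O(1)}$, a $k$-realization $m$ with $|m|\le k^{O(1)}$ and degree at least $d(|m|)$. Then $H$-COLORING at degree $d(n)$ is NP-complete.*

## 3 Finding the Lists

In this section we prove Lemma 2.5. As in [AKK99], we draw samples from walks on a constant-degree expander. The hitting property of such walks ([AKS87]; see [HLW06, Section 3]) and a union bound give the following.

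**Lemma 3.1 (Sampling).** *Let $1\le|U|\le n$ and $0<\mu\le1$. There is an efficiently computable map from bit strings of length $O(\mu^{-1}\log n)$ to subsets of $U$ of size $O(\mu^{-1}\log n)$ with this property: given any $n$ subsets of $U$, each of size at least $\mu|U|$, some set in the range of the map meets all of them.*

### 3.1 The Procedure

Fix an $H$-coloring $\varphi$ of $G$, and let $A$ be the set of colors it uses. The procedure makes guesses about $\varphi$. We analyze the run in which all guesses are correct, and then enumerate all runs.

Let $S\subseteq A$ be nonempty. A *witness against $S$* for a vertex $v$ is a neighbor $w$ with $\varphi(w)\notin N(S)$. Learning the color of such a neighbor shows that some member of $S$ is unavailable to $v$. Define
$$r_S=\max_{a\in S}\ \min_{v:\,\varphi(v)=a}\ \#\{\text{witnesses against }S\text{ for }v\}.$$
If $S$ is a singleton, then $r_S=0$.

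The procedure maintains lists $L(v)$, which only shrink. We use the following terms.

- To *reveal* a vertex $x$ with color $a$ is to set $L(x)=\{a\}$ and intersect the list of each neighbor with $N(a)$.
- To make the lists *arc consistent* is to delete, repeatedly, any color of $L(v)$ that has no neighbor in $L(w)$ for some edge $vw$.
- A nonempty set is *live* if some list contains it.
- $U_S$ is the set of vertices whose current list partly supports $S$.

Put $K=h2^h$.

> **Procedure Lists**$(G,k,g)$
>
> 1. Guess $A$, and give every vertex the list $A$.
> 2. For each nonempty $S\subseteq A$ and each $a\in S$, guess a vertex $x_{S,a}$ that has the fewest witnesses against $S$ among the vertices of color $a$. Reveal it.
> 3. Make the lists arc consistent. If a live wide set $S$ satisfies the condition in (a) or (b), perform that action and repeat Step 3.
>    - (a) *Fewer than $2K(g+K)$ lists contain $S$.* Guess the colors of the vertices with these lists, and reveal them.
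>    - (b) *$r_S>|U_S|/(2Kk)$.* Guess a color $a\in S$ attaining the maximum in $r_S$. Guess a sample $Q\subseteq U_S$ containing a witness against $S$ for every vertex of color $a$ whose list contains $S$. Guess the colors of $Q$ and reveal them. Then delete $a$ from every list that still contains $S$.
> 4. Output the lists.

*Figure 1: The list-finding procedure. Whether to continue in Step 3, and with which set and action, is also guessed.*

**Lemma 3.2.** *The correct run keeps $\varphi(v)\in L(v)$ for all $v$, performs at most $2^h$ actions in Step 3, and guesses $O(k\log n+g)$ bits.*

*Proof.* Revealing correct colors and enforcing arc consistency never remove $\varphi(v)$ from $L(v)$.

Consider action (b), and let $v$ have color $a$ and $L(v)\supseteq S$. By the choice of $a$, the vertex $v$ has at least $r_S$ witnesses against $S$. Let $w$ be one of them. Arc consistency shows that $L(w)$ supports $S$. It is not joined to $S$, because it contains $\varphi(w)$. So $w\in U_S$.

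The witnesses for each such $v$ therefore fill more than a $1/(2Kk)$ fraction of $U_S$. Lemma 3.1 provides a suitable $Q$, and both $Q$ and its colors are specified by $O(k\log n)$ bits. (If there is no such $v$, take $Q=\emptyset$.) After $Q$ is revealed, no vertex of color $a$ has a list containing $S$. So the final deletion is safe.

After either action, $S$ is no longer live, and it never becomes live again. Hence there are at most $2^h$ actions. Action (a) uses $O(g)$ bits, and Steps 1 and 2 use $O(\log n)$ bits. □

### 3.2 Constructing a Realization

Let $L$ be the output of the correct run, and let $\Sigma$ be the family of its live sets. Let $n_S$ be the number of vertices whose color lies in $N(S)$, and put
$$B_S=\{w:\ \varphi(w)\in N(S),\ L(w)\not\subseteq N(S)\}.$$
The extremal vertices of Step 2 control the size of this set.

**Lemma 3.3.** *For every $S\in\Sigma$ we have $|B_S|\le h\,(n_S-d+r_S)$.*

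*Proof.* Each $x_{S,a}$ has at least $d$ neighbors, and at most $r_S$ of them are witnesses against $S$. So it is adjacent to all but at most $n_S-d+r_S$ of the vertices with color in $N(S)$. A vertex adjacent to $x_{S,a}$ for every $a\in S$ has its list inside $N(S)$ after Step 2, and so is not in $B_S$. □

To cancel the factor $h$, we let only a $1/h$ fraction of the vertices keep a wide sort.

**Lemma 3.4.** *The family $\Sigma$ has a $k$-realization $m$ of degree at least $d$, with $|m|=n$ and $m_S\ge g$ for all wide $S$.*

*Proof.* Partition the vertices into classes $V_{T,a}$ according to their list $T$ and color $a$. There are at most $K$ classes. In each class $V_{T,a}$, for each wide $S\subseteq T$, assign $\lfloor|V_{T,a}|/K\rfloor$ vertices to the sort $S$. These choices can be made disjoint, and together they take at most a $2^h/K=1/h$ fraction of the class. Assign the rest of the class to the sort $\{a\}$.

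Let $m_S$ be the number of vertices assigned to $S$. Then $|m|=n$, and $m_{\{a\}}\ge1$ for every $a\in A$.

Let $S\in\Sigma$ be wide, and let $\ell_S$ be the number of vertices whose list contains $S$. Since (a) does not apply, $\ell_S\ge2K(g+K)$. Hence
$$m_S\ \ge\ \frac{\ell_S}{K}-K\ \ge\ \frac{\ell_S}{2K}\ \ge\ g.\tag{2}$$

Now take any $S\in\Sigma$. A vertex with color in $N(S)$ is assigned to a sort joined to $S$, unless it lies in $B_S$ and is assigned to a wide sort. The set $B_S$ is a union of classes, so there are at most $|B_S|/h$ exceptions. By Lemma 3.3,
$$\sum_{T\text{ joined to }S}m_T\ \ge\ n_S-\frac{|B_S|}{h}\ \ge\ d-r_S.\tag{3}$$

Every set that partly supports $S$ is wide, so (2) applies to it. Also, either $S$ is a singleton and $r_S=0$, or (b) does not apply to $S$. Therefore
$$\frac1k\sum_{T\text{ partly supports }S}m_T\ \ge\ \frac{|U_S|}{2Kk}\ \ge\ r_S.\tag{4}$$
Adding (3) and (4) gives $D_S^k(m)\ge d$. □

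### 3.3 Proof of Lemma 2.5

Enumerate all guess strings of the length given by Lemma 3.2. Abandon any run that empties a list or exceeds the bounds of that lemma. For each output $L$, let $\Sigma$ be its family of live sets, and regard $G$ as a $\Sigma$-graph with sorts $L(v)$. Test $G$ for $\psi$-colorability for every state $\psi$ whose problem is polynomial. Accept if any test succeeds. This takes time $2^{O(g)}n^{O(k)}$, and it accepts only $H$-colorable graphs.

Suppose $G$ has an $H$-coloring, and consider the correct run. Then $G$ is colorable in the identity state. Hence it is colorable in some maximal state $\psi$ above the identity. If $\Sigma$ is not hard, the problem for $\psi$ is polynomial and we accept. If $\Sigma$ is hard, Lemma 3.4 supplies the required realization. □

## 4 NP-completeness Results

We now prove Lemma 2.6. Let $\psi$ be a maximal state of $\Sigma$ whose problem is NP-complete, and let the $\Sigma$-graph $J_0$ be an instance of it. We may assume that no edge of $J_0$ connects two vertices of the same singleton sort, since such instances are trivially negative.

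### 4.1 Removing the Sorts

For $S\in\Sigma$, define a $\Sigma$-graph $P_S$ of constant size. It has a vertex $(T,f)$ of sort $T$ for every $T\in\Sigma$ and every function $f:\psi(S)\to\psi(T)$. Two vertices $(T,f)$ and $(T',f')$ are adjacent if $f(a)f'(a)\in E(H)$ for all $a\in\psi(S)$. Evaluation at any $a\in\psi(S)$ is a $\psi$-coloring of $P_S$, and it gives the vertex $(S,\mathrm{id})$ the color $a$.

Construct a graph $J$ from $J_0$ in four steps.

1. To each vertex $x$ of $J_0$, of sort $S$, attach a private copy of $P_S$ by identifying $x$ with $(S,\mathrm{id})$.
2. Add a disjoint copy of $H_\psi$.
3. For each singleton sort, merge all vertices of that sort. This creates no loop.
4. Connect every two vertices whose sorts are joined.

Every sort occurs in $J$. Furthermore,
$$\text{if }T\text{ supports }S\text{, then each vertex of sort }S\text{ has a neighbor of sort }T.\tag{5}$$
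Indeed, (5) holds inside $H_\psi$ and inside each attached gadget, because $\psi$ preserves support. Every vertex of $J$ comes from one of these.

**Lemma 4.1.** *The graph $J$, with its sorts ignored, is $H$-colorable if and only if $J_0$ is $\psi$-colorable.*

*Proof.* A $\psi$-coloring of $J_0$ extends to the gadgets by evaluation, and to $H_\psi$ by $(S,a)\mapsto a$. It survives Steps 3 and 4 because $\psi$ preserves singletons and joined pairs.

Conversely, take an $H$-coloring of $J$, and let $\psi'(S)$ be the set of colors appearing on sort $S$. By Steps 3 and 4 and by (5), $\psi'$ is a state. Both $H_\psi$ and $J_0$ are $\psi'$-colorable. By (1) we have $\psi\preceq\psi'$, and maximality gives $\psi'\preceq\psi$. Hence $J_0$ is $\psi$-colorable. □

### 4.2 Raising the Degrees

Put $k=2|V(J)|$ and find the $k$-realization $m$. Replace each vertex of $J$ by a nonempty independent set of twins. Distribute $m_S$ twins as evenly as possible among the vertices of each sort $S$. This does not affect $H$-colorability.

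A vertex of wide sort $T$ receives at least $\lfloor2m_T/k\rfloor\ge m_T/k$ twins. By Step 4 and (5), each new vertex of sort $S$ has degree at least $D_S^k(m)$. The new graph has $|m|$ vertices and minimum degree at least $d(|m|)$. This proves Lemma 2.6. □

## 5 Locating the Transition

We use two facts.

First, consider an integer program with a constant number of nonnegative variables and constraints, and with integer data of magnitude $k^{O(1)}$. If it is feasible, it has a solution of magnitude $k^{O(1)}$ [Pap81], which exhaustive search finds in time $k^{O(1)}$. We call such a solution *small*.

Second, $D^k_S(m)$ is nonincreasing in $k$ when $m\ge0$. So if one of the systems below is infeasible for some $k$, it is infeasible for all larger $k$. Since there are finitely many families, one value of $k$ then serves for all the families that fail.

### 5.1 Proof of Theorem 1.2

The $k$-realizations of $\Sigma$ with degree at least $\delta|m|+c$ are the solutions of an integer program of the kind just described.

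If some hard family has such a realization for every $k$, then it has small ones, and Lemma 2.6 gives NP-completeness. Otherwise there is a constant $k$ for which no hard family has one. Then Lemma 2.5, with $g=k$, decides the problem in polynomial time. □

### 5.2 Proof of Theorem 1.3

Define
$$\delta_H=\max_{\Sigma\text{ hard}}\ \max_w\ \min_{S\in\Sigma}\ \sum_{T\text{ joined to }S}w_T,$$
where $w$ ranges over the probability vectors on $\Sigma$. This is the largest of finitely many linear programming values, so it is rational and computable. It is less than 1 because no set is joined to itself.

*The two general bounds.* Let $\Sigma$ and a rational $w$ attain $\delta_H$. Choose $t\ge(k|\Sigma|)^{1/\epsilon}$, polynomial in $k$, so that $tw$ is integral. Put $m_S=tw_S+k$. This $k$-realization has degree at least
$$\delta_Ht=\delta_H(|m|-k|\Sigma|)\ge\delta_H|m|-|m|^\epsilon,$$
and Lemma 2.6 applies.

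At degree $\delta_Hn+g$, take $k=\lfloor n/g\rfloor+1$. When $|m|=n$, the second term of $D^k_S(m)$ is less than $g$. So a $k$-realization of degree at least $\delta_Hn+g$ has every first term greater than $\delta_Hn$. No hard family has such a realization. Lemma 2.5, with both parameters equal to $k$, decides the problem in time $n^{O(n/g)}$.

*The three types.* For real vectors $m\ge0$, define the linear forms
$$e_S^k(m)=D_S^k(m)-\delta_H|m|.$$
Call $\Sigma$ *loose* if for every $k$ some $m\ge0$ has $e_S^k(m)>0$ for all $S\in\Sigma$. Call it *viable* if for every $k$ some $m\ge0$, positive on all wide sets, has $e_S^k(m)\ge0$ for all $S\in\Sigma$. A small perturbation shows that loose families are viable.

Both properties are decidable. Replacing $1/k$ by an arbitrary positive real turns them into first-order sentences over the reals [Tar51].

*Case 1: some hard family is loose.* By perturbing and scaling, the system $m\ge1$, $e_S^k(m)\ge1$ has an integer solution. Let $m^0$ be a small one. Put $m=tm^0$ with $t=\max(k,|m^0|^{\lceil1/\epsilon\rceil})$. This is a $k$-realization, and $e_S^k(m)\ge t\ge|m|^{1-\epsilon}$ for all $S$. By Lemma 2.6, $H$ is late.

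*Case 2: no hard family is loose, but one is viable.* For some constant $k$, no hard family has a $k$-realization of degree greater than $\delta_H|m|$. So Lemma 2.5 gives a polynomial algorithm when the minimum degree exceeds $\delta_Hn$.

For the viable family, take a small integer vector $m\ge0$ with all $e^k_S(m)\ge0$ and with $m_S\ge k$ on wide sets. Add 1 to each of its at most $h$ singleton coordinates. The result is a $k$-realization $m'$ of degree at least $\delta_H|m'|-h$. By Lemma 2.6, $H$ is abrupt.

*Case 3: no hard family is viable.* Fix a $k$ for which they all fail. For a hard family $\Sigma$, consider the cone
$$\{m\ge0:\ e_T^k(m)\ge0\text{ for all }T\in\Sigma\}.$$
It is closed under addition and has no point that is positive on all wide sets. So one wide coordinate $m_S$ vanishes on the whole cone. By Farkas' lemma there are $y_T\ge0$ such that
$$m_S\le-\sum_Ty_T\,e_T^k(m)\qquad\text{for all }m\ge0.$$
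Hence there is a constant $C$ such that every $k$-realization of a hard family with degree at least $\delta_H|m|-g$ has a wide coordinate of size at most $Cg$. Apply Lemma 2.5 with $\max(k,\lfloor Cg\rfloor+1)$ in place of $g$. It decides the problem in time $2^{O(g)}n^{O(1)}$, so $H$ is early.

Since P ≠ NP, the three types exclude one another. □

*Remark.* The graph $K_3$ is late with threshold 0, because the family $\{\{1,2,3\}\}$ is loose. Example 2.4 shows that $K_4$ is late with threshold $1/2$. The upper bounds on these two thresholds are those of [Edw86].

## 6 Abrupt and Early Transitions

We prove Theorem 1.4. Both examples contain a triangle but are not 3-colorable. Call a vertex of such a graph *critical* if deleting it leaves a 3-colorable graph.

**Lemma 6.1.** *Suppose $H$ is not 3-colorable.*

1. *Every $H$-coloring of a graph that is not 3-colorable uses all critical vertices of $H$.*
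2. *If a graph containing $H$ is $H$-colorable, then it has an $H$-coloring that fixes every critical vertex of $H$.*

*Proof.* The first part is immediate. For the second, let $c$ be an $H$-coloring and let $f$ be its restriction to $H$. Some power $f^j$ is idempotent. It fixes its image pointwise, and by the first part that image contains the critical vertices. Take $f^{j-1}\circ c$. □

For a graph $F$ without isolated vertices, let $F^\circ$ be obtained by replacing each edge with a path of length three. The original vertices are *branch* vertices. The new ones are *inner* vertices, and they come in adjacent *inner pairs*.

### 6.1 An Abrupt Transition

Form $W_1(F)$ from $F^\circ$ by adding an edge $ab$, a path $r_0r_1\dots r_6$, and the following edges:

- from $a$ and $r_0$ to every inner vertex;
- from $b$ and $r_4$ to every branch vertex;
- from $a$ to $r_2,r_3,r_5,r_6$, and from $b$ to $r_1,r_6$.

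Let $H_1=W_1(K_3)$. It has 18 vertices and contains the triangle $abr_6$.

*$H_1$ is not 3-colorable.* Suppose $a$ has color 1 and $b$ has color 2. Every inner pair uses the colors 2 and 3. So $r_0,r_1,r_2,r_3$ are forced to have colors $1,3,2,3$. The branch vertices have colors in $\{1,3\}$. No two of them have color 3, since the inner pair between them uses 3. Hence $r_4$ has a neighbor of color 1 and must have color 2. Then $r_5$ has color 3, and no color is left for $r_6$.

*Each $r_i$ is critical.* Give $a$ and the branch vertices color 1, give $b$ color 2, and give each inner pair the colors 2 and 3. Color the path vertices before $r_i$ according to $(r_0,\dots,r_5)=(1,3,2,3,2,3)$. Color those after $r_i$ according to $(r_1,\dots,r_6)=(1,3,2,3,2,3)$.

*The algorithm.* The vertices $r_0,r_1,r_4,r_5$ have pairwise disjoint neighborhoods. By Lemma 6.1, an $H_1$-colorable graph that is not 3-colorable has four vertices with pairwise disjoint neighborhoods. Its minimum degree is then at most $n/4$. Above that degree, $H_1$-colorability coincides with 3-colorability, which is polynomial.

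*The reduction.* We claim that $W_1(F\sqcup K_3)$ is $H_1$-colorable exactly when $F$ is 3-colorable. A 3-coloring of $F$ clearly induces an $H_1$-coloring.

Conversely, take an $H_1$-coloring fixing $r_0$ and $r_4$. Inner pairs go to edges inside $N(r_0)$, and these are inner pairs. Branch vertices go to members of $N(r_4)$ that have an inner neighbor, and these are branch vertices. The two ends of an inner pair are attached to different branch vertices. So we obtain a 3-coloring of $F$.

Finally, let $t$ be the number of vertices of $W_1(F\sqcup K_3)$. Keep one copy of each $r_i$, and replace each of $a$ and $b$ by $t-2$ twins. Add twins until there are $t-2$ branch vertices and $t-1$ inner vertices. The result has $4t$ vertices, and every vertex has degree at least $t$. This proves the assertion about $H_1$.

### 6.2 An Early Transition

Form $W_2(F)$ from two copies of $F^\circ$ as follows. Connect the two copies of each branch vertex by a *matching edge*. Add an edge $uv$. Connect $u$ to all branch vertices and $v$ to all inner vertices. Let $H_2=W_2(K_3)$, which has 20 vertices. Denote its branch vertices by $x_i^+,x_i^-$ for $i=1,2,3$.

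*$H_2$ is not 3-colorable.* Give $u$ color 1 and $v$ color 2. Each matching edge and each inner pair contains exactly one vertex of color 3. Two branch vertices of color 3 lie in the same copy of $K_3^\circ$, and the inner pair between them cannot be colored.

*Every vertex is critical.* Up to symmetry there are four cases. In each, $u$ and $v$ keep the colors 1 and 2 if they are present, and the stated coloring of the branch vertices extends to the inner vertices.

- If an inner vertex between $x_1^+$ and $x_2^+$ is deleted, give $x_1^+,x_2^+,x_3^-$ color 3 and the other branch vertices color 2.
- If $x_1^+$ is deleted, give $x_2^+,x_3^-$ color 3 and the other branch vertices color 2.
- If $v$ is deleted, color each matching edge with 2 and 3. The inner vertices now have degree two.
- If $u$ is deleted, give $x_1^+,x_2^-,x_3^-$ color 2, give $x_1^-,x_2^+$ color 1, and give $x_3^+$ color 3.

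*The reduction.* The only edges inside $N(u)$ are matching edges, and the only edges inside $N(v)$ are inner pairs. So an $H_2$-coloring of $W_2(F\sqcup K_3)$ that fixes $u$ and $v$ preserves branch vertices and inner pairs. The subscripts of the colors on one copy of $F$ then form a 3-coloring. Conversely, a 3-coloring of $F$ induces an $H_2$-coloring.

Replace each of $u$ and $v$ by $t$ twins. The minimum degree is at least $t$, and $n=2t+O(|E(F)|)$. For a polynomially large $t$, the minimum degree is at least $n/2-n^\epsilon$.

*The algorithm.* Let $G$ have minimum degree at least $n/2-g$, where $g=O(\log n)$. First test whether $G$ is 3-colorable. If it is not, then any $H_2$-coloring uses every color. Guess one representative of each of the six branch colors and twelve inner colors. Give these weights $1/6$ and $1/12$ respectively. Let $\omega(z)$ be the total weight of the representatives adjacent to $z$. Then $\sum_z\omega(z)\ge n-2g$.

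A vertex of color $u$ or $v$ has $\omega\le1$, and any other vertex has $\omega\le1/3$. So all but at most $4g$ vertices have $\omega>1/2$. Such a vertex has color $u$ if it is adjacent to a branch representative, and color $v$ otherwise. We try all colorings of the remaining vertices. This completes the proof of Theorem 1.4. □

## 7 An Algorithm without Sampling

We prove Theorem 1.5. Since $H$ has no 4-cycle, two distinct colors have at most one common neighbor. Call a list *narrow* if it is contained in $N(a)$ for some color $a$. Constraints between narrow lists are of the kind studied in [CCJ94], and they behave like 2-SAT.

**Lemma 7.1.** *If all lists are narrow, then list $H$-colorability is decidable in polynomial time. Moreover, a partial assignment extends to a list coloring whenever each of its restrictions to at most two vertices does.*

*Proof.* Both properties hold for constraints that are preserved by a majority operation [BP75, JCC98]. Let $f(x,y,z)$ equal $y$ if $y=z$, and $x$ otherwise. This is a majority operation, and it preserves every list.

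Consider edges $x_iy_i$ for $i=1,2,3$, with all $x_i\in N(a)$ and all $y_i\in N(b)$. Applying $f$ to the $x_i$ and to the $y_i$ returns one of these edges, unless exactly one of the equalities $x_2=x_3$ and $y_2=y_3$ holds. By symmetry, assume $x_2=x_3$ and $y_2\ne y_3$. Then $x_2$ and $b$ have two common neighbors, so $x_2=b$. The result is the pair $by_1$, which is an edge. □

The algorithm is recursive and starts with full lists. It makes the lists arc consistent, and fails if one becomes empty. Call a vertex *narrow* if its list is narrow, and *broad* otherwise. For a broad vertex $v$, a color $c\in L(v)$ is a *default* if fewer than $d/2$ neighbors $w$ have $L(w)\not\subseteq N(c)$. Revealing $v$ with any other color of its list shrinks at least $d/2$ lists.

A broad vertex $v$ has at most one default. If $c\ne c'$ were both defaults, some neighbor $w$ would have $L(w)\subseteq N(c)\cap N(c')$. Its list would be a singleton, and arc consistency would make $v$ narrow.

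If some broad vertex has no default, we branch on its color. Otherwise, consider giving every broad vertex its default.

A default $c$ restricts a narrow neighbor $w$, with $L(w)\subseteq N(a)$, to the nonempty set $L(w)\cap N(c)$. If $c=a$, this is no restriction. If $c\ne a$, it *pins* $w$ to a single color. For every set of at most two broad vertices, we check two things:

- their defaults respect the edge between them, if there is one;
- their pins agree and extend to a list coloring of the subgraph induced by the narrow vertices.

These checks take polynomial time by Lemma 7.1. If they all succeed, the same lemma shows that all the pins extend together, and we accept. Otherwise we have found at most two broad vertices, one of which must take a non-default color in any list coloring. We branch on the vertex and the color, and reveal it. (If the failing set is empty, this call fails.)

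Each call has at most $2h$ branches. Each branch lowers $\sum_v|L(v)|$, initially $hn$, by at least $d/2$. The recursion tree therefore has at most $(2h)^{2hn/d}$ leaves. □

## 8 Conclusion

For undirected graphs, exhaustive sampling together with a few extremal vertices solves $H$-coloring at every degree bound $\delta n+c$ at which the problem is not NP-complete. Our exponents grow exponentially with $h$, and we have not tried to reduce them.

Two questions remain. First, for which late graphs $H$ can the running time $n^{O(n/g)}$ be improved to $2^{O(n/g)}n^{O(1)}$, as it is in Theorem 1.5? Second, does Theorem 1.2 extend to structures with several binary relations, when degree counts the neighbors in their union? At degree $n-1$ this includes the problems of Feder and Hell [FH06]. Lemma 3.3 does not carry over, because the relation connecting a vertex to an extremal vertex is no longer determined in advance.
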